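# On Exact Learning of Decision Trees from Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

In the uniform random walk online model, the learner watches a random walk on the hypercube and must predict the label of every point, without asking queries. Exact learning in this model was known for restricted classes such as read-once DNF and $O(\log n)$-juntas.

We prove that decision trees of arbitrary depth are exactly learnable in this model, with a polynomial mistake bound and polynomial time per trial. The same holds for all functions with a polynomial-size DNF and a polynomial-size CNF, for disjoint DNF, and for $O(\log n)$-term DNF. The learner is randomized, and it also learns from the trials on which it predicts correctly.

On the negative side, general DNF formulas are not learnable with polynomial bounds, unless $k$-juntas on $k^{3/2}$ variables can be predicted from uniform examples in time $2^{O(k)}$.

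# 1 Introduction and Overview

## 1.1 Introduction

An exact learner has to identify its target on every input, including inputs that a random sample of polynomial size would never contain. For decision trees this is possible with membership and equivalence queries [B95]. A passive learner is in a much worse position. A deep leaf may cover a $2^{-n}$ fraction of the domain, and the learner cannot return to it in order to experiment.

We ask whether the correlation between successive points of a random walk can take the place of membership queries in exact learning. For decision trees the answer is yes. For general DNF, under a hardness assumption on juntas, it is no.

## 1.2 Previous Results

In the Online model [L88] an adversary chooses the examples. We use three restrictions of it. In UROnline the examples are independent and uniform. In RWOnline successive examples differ in at most one bit. In URWOnline they follow a uniform random walk.

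Bartlett, Fischer and Höffgen [BFH02] gave random walk learners for boolean threshold functions, 2-term ring-sum expansions and 2-term DNF. Bentov [B09] showed that RWOnline is no easier than Online for decision trees and other common classes, and that $O(\log n)$-juntas and read-once DNF are URWOnline learnable. He also argued that a URWOnline learner for DNF would yield a UROnline learner for DNF. That argument assumes that the learner ignores correct predictions, and that outside knowledge can be inserted into its state.

Bshouty, Mossel, O'Donnell and Servedio [BMOS05] learn decision trees and DNF from a random walk to error $\varepsilon$, in time polynomial in $1/\varepsilon$. This identifies trees of logarithmic depth, but gives no polynomial mistake bound for deep trees. For general trees with $m$ leaves, the best published URWOnline bound that we know is $n^{O(\log m)}$, inherited from the Online model [EH89, B92].

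With membership and equivalence queries, polynomial exact learners are known for functions with small DNF and CNF [B95], disjoint DNF [BBBKV00], and $O(\log n)$-term DNF [BR95]. With membership queries, Feldman [F07] learns DNF under the uniform distribution in time nearly linear in $1/\varepsilon$.

## 1.3 Our Results

Our main result (Theorem 1) is a single URWOnline algorithm that exactly learns the following classes. Its mistake bound, time per trial and memory are polynomial in $\log(1/\delta)$, where $\delta$ is the failure probability, and in the listed quantities. The exponents are large absolute constants.

| Target | Polynomial in |
|---|---|
| Decision tree with $m$ leaves | $n,\ m$ |
| Function with an $a$-term DNF and a $b$-clause CNF | $n,\ a,\ b$ |
| Disjoint DNF with $m$ terms | $n,\ m$ |
| DNF with $k$ terms | $n,\ 2^k$ |

No such result should be expected in the other three models. An Online or RWOnline learner for decision trees would give a PAC learner, which is ruled out under a subexponential LWE assumption [V26]. A UROnline learner would learn $O(\log n)$-juntas from uniform examples (cf. [MOS04]).

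We then prove a negative result (Theorem 3) that places no condition on how the learner works. If predicting $k$-juntas on $\lceil k^{3/2}\rceil$ variables from uniform examples takes time $k^{\Omega(k)}$, then $m$-term DNF has no URWOnline learner whose mistake bound and time per trial are both $(nm)^{o(\log\log m)}$.

The positive result rests on the following ideas. A hypothesis of error $\varepsilon$ errs about once in $1/\varepsilon$ trials, so the learner can afford to halve its error at a cost *linear* in $1/\varepsilon$. At this cost it sees only polynomially many points where it is wrong, and the walk reveals little about those errors that are isolated. We therefore boost against a weaker loss, which is charged only when *both* ends of a correlated pair are misclassified. The errors that survive are mostly isolated, and a local test removes them. The weak learner finds short pieces of a correlated parity from few pairs, and assembles them by a search that fits in the available time.

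Several ingredients come from earlier work:

- Correlated pairs and the search by noisy Fourier weight are from [BMOS05].
- Parities as weak hypotheses are from [J97]. Products of a long term and a short monomial appear in [ANPS25].
- Boosting potentials that drift with time follow [F95, S03], and converting accuracy into mistake bounds follows [HLW94].
- Local correction of functions of low sensitivity was studied in [GNSTW16].
- Hiding a function on a code extends the repetition gadget of [B09], and is used against local queries in [AFK13].

## 1.4 Outline

Section 2 gives the definitions. Section 3 reduces exact learning to learning from pairs in time linear in $1/\varepsilon$. Section 4 solves that problem using a weak learner, which is constructed in Section 5. Section 6 proves the negative result.

# 2 Definitions and Models

## 2.1 Boolean Functions

Let $X_n=\{-1,1\}^n$, with $+1$ standing for true. Logarithms are base 2. Probabilities and inner products $\langle F,G\rangle=\mathrm E[FG]$ are uniform unless stated otherwise.

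**Terms.** A literal is a function $\pm x_i$. A term $T$ is a set of literals on distinct variables, and $1_T$ is the indicator of the event that all of them are true. We write $\chi_T$ for the product of its literals, and $\chi_S=\prod_{i\in S}x_i$ for $S\subseteq[n]$. Thus
$$1_T=2^{-|T|}\sum_{B\subseteq T}\chi_B. \tag{1}$$
A DNF is *disjoint* if no point satisfies two of its terms.

**Certificates.** A certificate for $f$ at $x$ is a term that is true at $x$ and on which $f$ is constant. Let $c_f(x)$ be the least size of one, and let $\kappa(f)=\mathrm E\big[2^{c_f(x)}\big]$.

**Pairs.** A *$\rho$-pair* is a random $(x,y)$ with density $\prod_i(1+\rho x_iy_i)$ relative to the uniform distribution on $X_n^2$. Put
$$\mathrm N_\rho F(x)=\mathrm E[F(y)\mid x]=\sum_{R\subseteq[n]}\rho^{|R|}\hat F(R)\chi_R(x).$$
The operator $\mathrm N_\rho$ is a self-adjoint contraction of $L_2$ with a nonnegative kernel. We also use the fact that a nonzero multilinear polynomial of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of the cube. See [O14] for these facts.

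## 2.2 Concept Classes

**Definition 1.** For an integer $s\ge n$, a function $f:X_n\to\{-1,1\}$ is *$s$-simple* if it has a DNF with at most $s/4$ terms, and either $\kappa(f)\le s$ or this DNF is disjoint.

**Lemma 1.** The four classes in Section 1.3 are $s$-simple for $s=n+4m$, $\ n+4(a+b)$, $\ n+4m$ and $n+2^{k+2}$, respectively.

**Proof.** The points that satisfy a given certificate $T$ contribute at most $2^{-|T|}2^{|T|}=1$ to $\kappa(f)$. The terms of a DNF and the negated clauses of a CNF are certificates that cover $X_n$, so $\kappa(f)\le a+b$. A decision tree has such formulas with $a+b=m$. The third case is immediate. In a $k$-term DNF, a negative point is certified by falsifying one literal in each term, so $\kappa(f)\le k+2^k$. □

## 2.3 The URWOnline Model

We follow [B09]. The first example is arbitrary. Each later example is chosen uniformly among the previous example and its $n$ neighbors. At each trial the learner receives the example $x$, predicts $f(x)$, and is told whether it made a mistake. Mistakes are counted over the whole infinite walk, while time is bounded per trial. The number of trials before $f$ is identified may be exponential, as it must be even for a single term of size $n$.

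Throughout Sections 3–5 we assume $s\ge s_0$ for a sufficiently large absolute constant $s_0$, and all implicit constants are absolute. We describe the algorithms with real numbers. For each $s$ they perform $2^{O(s)}$ real operations, and every estimate has slack, so $s^{O(1)}$ bits of precision suffice.

# 3 URWOnline versus Learning from Pairs

Our goal is the following.

**Theorem 1.** There is a URWOnline learner, given only $n$, such that the following holds for every $s$-simple target $f$ and every $0<\delta<1$. With probability at least $1-\delta$, its total number of mistakes, its time per trial and its memory are bounded by $poly(s,\log\frac1\delta)$. With probability 1 it eventually predicts with a fixed hypothesis $h\equiv f$.

We derive it from a statement about approximate learning.

**Theorem 2.** Let $s\ge\max(n,s_0)$ and $2^{-n-1}\le\varepsilon\le\frac12$. There is an algorithm PAIR-L$(s,\varepsilon)$ that draws independent labeled $\rho$-pairs, for some $\rho\in[\frac12,1)$ determined by $s$ and $\varepsilon$. It always runs in time $s^{O(1)}/\varepsilon$ and space $s^{O(1)}$, and outputs a circuit $h$ of size $s^{O(1)}$. If $f$ is $s$-simple, then $\Pr_x(h(x)\ne f(x))\le\varepsilon$ with probability at least $1-2^{-s/2}$.

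**Proof of Theorem 1.** An *attempt* with parameter $s$ consists of stages $j=1,\dots,n+1$. In stage $j$ the learner predicts with $h_{j-1}$, where $h_0\equiv1$. Meanwhile it runs PAIR-L$(s,2^{-j})$ to obtain $h_j$. After the last stage it predicts with $h_{n+1}$.

Let $N_j=s^{O(1)}2^j$ be the time bound of this run. Stage $j$ consists of $N_j$ periods of $2s^4$ trials each. In each period the learner does the following.

1. Let $x$ be the example at trial $s^4$ of the period.
2. Draw a Poisson variable $\nu$ of mean $\frac{n+1}{2}\ln\frac1\rho$. Let $y$ be the example $\min(\nu,s^4)$ trials after $x$.
3. Execute one step of PAIR-L, giving it the labeled pair $(x,y)$ if it asks for a pair.

The walk has eigenvalues $1-\frac{2i}{n+1}$ for $0\le i\le n$. Hence after $t$ steps from any point it is within total variation distance $2^{n/2}e^{-2t/(n+1)}$ of uniform. In $\nu$ steps the coordinates are flipped independent Poisson numbers of times, each of mean $\frac12\ln\frac1\rho$, and this produces correlation exactly $\rho$. So, given the history before its period, each pair is within distance $2^{-s^2}$ of a fresh $\rho$-pair.

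An attempt has at most $2^{2s}$ periods. If $f$ is $s$-simple, then with probability at least $3/4$ every $h_j$ has error at most $2^{-j}$. In that case $h_{n+1}\equiv f$.

Condition on a history up to the start of stage $j$ in which $h_{j-1}$ has error at most $2^{1-j}$. By the mixing bound, the expected number of mistakes in the stage is at most
$$s^4+2s^4N_j\big(2^{1-j}+2^{-s^2}\big)=s^{O(1)}.$$
By Markov's inequality there is a polynomial $Q$ such that, on an $s$-simple target, the attempt never exceeds $Q(s)$ mistakes with probability at least $1/2$.

The learner starts with parameter $\max(n,s_0)$. Whenever an attempt exceeds its bound $Q$, the learner increases the parameter by one and starts a new attempt. An $s$-simple function is also simple for every larger parameter. So with probability at least $1-\delta$ the parameter never exceeds $\max(s,s_0)+\lceil\log\frac1\delta\rceil$, which gives the stated bounds.

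With probability 1 some attempt is never abandoned. Its last hypothesis equals $f$, because the walk visits every point infinitely often. □

# 4 Learning from Pairs

In this section we prove Theorem 2. Set
$$C=1000+\Big\lceil\frac{\log(1/\varepsilon)}{\log s}\Big\rceil,\qquad \varepsilon_0=s^{-C},\qquad p=\frac1{8C},\qquad \rho=(1-p)^2,\qquad w=2C\log s,$$
$$\gamma=s^{-70},\qquad \eta=\frac\gamma{20},\qquad \theta=\frac{\gamma^2}{40},\qquad M=\Big\lceil\frac{\ln(1/\varepsilon_0)}{\theta}\Big\rceil.$$
Then $C\le s$, $\ M\le s^{150}$, and $s^{-1001}\varepsilon\le\varepsilon_0\le s^{-1000}\varepsilon$. Since $pw=\frac14\log s$, we also have
$$(1-p)^w\ge 1/s,\qquad (1+p)^w\le s. \tag{2}$$

With a loss function $\psi:X_n\to(0,1)$ we associate
$$\varphi=\psi(1-\psi),\qquad \Psi=\langle\psi,\mathrm N_\rho\psi\rangle,\qquad Z=\langle\varphi,\mathrm N_\rho\psi\rangle,\qquad \mu(x)=\frac{\varphi(x)\,\mathrm N_\rho\psi(x)}{2^nZ}. \tag{3}$$
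Here $\Psi=\mathrm E[\psi(x)\psi(y)]$ is the loss on pairs, and $\mu$ is a probability distribution. The following lemma is proved in Section 5.

**Lemma 2.** Suppose that $\psi(x)$ is computable from $(x,f(x))$ in time $s^{O(1)}$. There is an algorithm WL$(\psi)$ that draws labeled $\rho$-pairs, always runs in time $s^{O(1)}/\varepsilon_0$ and space $s^{O(1)}$, and returns a function $b=\pm1_A\chi_S$, where $A$ is a term and $S\subseteq[n]$. If $f$ has a DNF with at most $s/4$ terms and
$$\Psi\le2\varepsilon_0,\qquad Z\ge s^{-150}\varepsilon_0, \tag{4}$$
then $\mathrm E_\mu[fb]\ge\gamma$ with probability at least $1-3\cdot2^{-s}$.

Let $\sigma(z)=1/(1+e^z)$. The algorithm is shown in Figure 1.

> **PAIR-L$(s,\varepsilon)$:**
>
> 1. Phase 1, boosting. Let $H_0=0$, and write $\psi_t=\sigma\big(fH_t+\theta(M-t)\big)$.
>    - (a) For $t=0,\dots,M-1$, set $b_t\leftarrow\mathrm{WL}(\psi_t)$ and $H_{t+1}\leftarrow H_t+\eta b_t$.
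>    - (b) Set $P\leftarrow\mathrm{sign}(H_M)$, with $\mathrm{sign}(0)=1$.
> 2. Phase 2, correction.
>    - (a) Draw $s^4$ independent *probes*. A probe consists of a set $J\subseteq[n]$, containing each index independently with probability $p$, and $s^6$ independent uniform assignments to $J$.
>    - (b) A probe *accepts* $x$ if $P=1$ at all $s^6$ points obtained by overwriting $x$ with its assignments.
>    - (c) Output $h$, where $h(x)=1$ if and only if at least a $\frac1{2s}$ fraction of the probes accept $x$.

*Figure 1: The PAIR-L Algorithm*

## 4.1 Complexity of PAIR-L

Each $H_t$ is a sum of at most $s^{150}$ functions that can be evaluated in time $O(n)$. So every $\psi_t$ meets the requirement of Lemma 2, and $h$ has a circuit of size $s^{O(1)}$. The $M$ calls to WL take time $s^{O(1)}/\varepsilon_0=s^{O(1)}/\varepsilon$ and space $s^{O(1)}$.

## 4.2 Correctness of PAIR-L

Assume that $f$ is $s$-simple. Let $\varphi_t,\Psi_t,Z_t,\mu_t$ be the quantities (3) for $\psi_t$. We first show that Phase 1 keeps the loss on pairs small.

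**Lemma 3.** With probability at least $1-3M2^{-s}$ we have $\Psi_M\le2\varepsilon_0$.

**Proof.** Assume that every call to WL for which (4) holds is successful. We prove by induction that $\Psi_t\le(1+t/M)\varepsilon_0$. For $t=0$ this follows from $\psi_0\le e^{-\theta M}\le\varepsilon_0$.

We have $\sigma'=-\sigma(1-\sigma)$ and $|\sigma''|\le|\sigma'|$. Hence $|\sigma'|$ changes by a factor of at most 2 on an interval of length $\frac12$. By Taylor's theorem,
$$|\sigma(z+\xi)-\sigma(z)-\xi\sigma'(z)|\le\xi^2|\sigma'(z)|\qquad\text{for }|\xi|\le\tfrac12.$$
In round $t$ the argument of $\sigma$ changes by $\xi=\eta fb_t-\theta$, and $|\xi|\le2\eta$. So $\Delta=\psi_{t+1}-\psi_t$ satisfies, pointwise,
$$\Delta\le(-\eta fb_t+\theta+4\eta^2)\varphi_t,\qquad |\Delta|\le3\eta\varphi_t.$$
The kernel of $\mathrm N_\rho$ is nonnegative and $\varphi_t\le\psi_t$, so $\langle\Delta,\mathrm N_\rho\Delta\rangle\le9\eta^2Z_t$. Therefore
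$$\Psi_{t+1}-\Psi_t=2\langle\Delta,\mathrm N_\rho\psi_t\rangle+\langle\Delta,\mathrm N_\rho\Delta\rangle\le Z_t\big(-2\eta\,\mathrm E_{\mu_t}[fb_t]+2\theta+17\eta^2\big).$$

If $Z_t\ge s^{-150}\varepsilon_0$, then (4) holds and $\mathrm E_{\mu_t}[fb_t]\ge\gamma$. The bracket is then at most $\gamma^2(-40+20+17)/400<0$. Otherwise we bound the bracket by 1, and the increase is at most $Z_t\le\varepsilon_0/M$. □

The function $P$ may still have error much larger than $\varepsilon$. Phase 2 repairs it.

**Lemma 4.** If $\Psi_M\le2\varepsilon_0$, then $\Pr_x(h(x)\ne f(x))\le s^{17}\varepsilon_0$ with probability at least $1-2^{-s}$ over the probes.

**Proof.** We distinguish two cases.

- *Case I:* $\kappa(f)\le s$. Put $g=f$.
- *Case II:* $\kappa(f)>s$, so $f$ has a disjoint DNF with at most $s/4$ terms. Let $g$ be the disjunction of those terms that have size at most $w$.

In both cases $\Pr(g\ne f)\le s2^{-w}\le\varepsilon_0$. In Case I, Markov's inequality also gives $\Pr(c_f(x)>w)\le s2^{-w}\le\varepsilon_0$.

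Let $e$ be the indicator of $P\ne g$. Wherever $P\ne f$ we have $fH_M\le0$, and hence $\psi_M\ge\frac12$. Also $\|\mathrm N_{1-p}\psi_M\|_2^2=\Psi_M$. It follows that
$$\|\mathrm N_{1-p}e\|_2\le2\sqrt{\Psi_M}+\sqrt{\varepsilon_0}\le4\sqrt{\varepsilon_0}.$$
Call $x$ *good* if $\mathrm N_{1-p}e(x)\le s^{-8}$, $\ g(x)=f(x)$, and, in Case I, $c_f(x)\le w$. The fraction of points that are not good is at most $16s^{16}\varepsilon_0+\varepsilon_0\le s^{17}\varepsilon_0$.

Fix a good $x$. Each point examined by a random probe has $P\ne g$ with probability $\mathrm N_{1-p}e(x)$. So replacing $P$ by $g$ changes the acceptance probability by at most $s^6s^{-8}=s^{-2}$. We analyze the probe with $g$ in place of $P$.

Suppose $g(x)=1$. Then $x$ has a certificate for $g$ of size at most $w$. By (2), $J$ misses its variables with probability at least $1/s$, and then the probe accepts.

Suppose $g(x)=-1$. Let $\beta$ be the fraction of assignments to $J$ that give $g=-1$ when written over $x$. We claim that $\Pr_J(\beta<s^{-4})\le s^{-2}$. For a set $K$ of at most $w$ variables, (2) gives $\mathrm E\big[2^{|J\cap K|}\big]\le s$, so
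$$\Pr\big(|J\cap K|>4\log s\big)\le s^{-3}.$$

In Case I, let $K$ be the variables of a smallest certificate at $x$. Then $\beta\ge2^{-|J\cap K|}$, and the claim follows.

In Case II, with probability at least $1-s^{-2}$ every term $T$ of $g$ has at most $4\log s$ variables in $J$. By disjointness, the indicator of $g=-1$ is $1-\sum_T1_T$. With the variables outside $J$ fixed as in $x$, this is a polynomial of degree at most $4\log s$, and it is nonzero at $x$. So $\beta\ge s^{-4}$, and the claim follows again.

By the claim, the probe accepts with probability at most $s^{-2}+(1-s^{-4})^{s^6}\le2s^{-2}$.

Returning to $P$, a probe accepts a good $x$ with probability at least $\frac3{4s}$ if $f(x)=1$, and at most $\frac1{4s}$ if $f(x)=-1$. By Hoeffding's inequality, $h(x)\ne f(x)$ with probability at most $\exp(-s^2/8)$. A union bound over at most $2^n$ good points completes the proof. □

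Since $s^{17}\varepsilon_0\le\varepsilon$ and $(3M+1)2^{-s}\le2^{-s/2}$, Lemmas 3 and 4 prove Theorem 2. □

# 5 The Weak Learner

We now prove Lemma 2. WL is stopped, and returns the constant $-1$, if it exceeds the time or space bounds established below. Its resource bounds therefore always hold. From now on we assume (4), and that $f$ has a DNF with at most $s/4$ terms. Set
$$r=\Big\lfloor\frac{\log s}{\log C}\Big\rfloor,\qquad d=7\sqrt C\log s,\qquad D=9d,\qquad k=\lceil C/4\rceil,\qquad \lambda=s^{-445}.$$
Since $1000\le C\le s$, we have $r\ge1$, $\ C^r\le s$, $\ D\le w$ and $D/r=O(\sqrt C\log C)$.

## 5.1 Estimates

For $G:X_n\to\mathbb R$ and $I\subseteq[n]$, define
$$W_G(I)=\sum_{R\supseteq I}\rho^{|R|}\hat G(R)^2.$$
This quantity can only decrease when $I$ grows. If $|G|\le\psi$, then
$$W_G(I)\le\langle G,\mathrm N_\rho G\rangle\le\Psi\le2\varepsilon_0. \tag{5}$$

**Lemma 5.** In time $s^{O(1)}/\varepsilon_0$ one can build a table that, with probability at least $1-2^{-s}$, has size $s^{O(1)}$ and provides all of the following estimates, each in time $s^{O(1)}$.

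- (a) $\mathrm E_\mu[1_A]$ and $\mathrm E_\mu[f1_A\chi_S]$ to within $\gamma$, for all terms $A$ and sets $S$.
- (b) $W_G(I)$ to within $\lambda\varepsilon_0/4$, for all $|I|\le r$ and all $G$ of the form $\psi$, $\varphi$ or $f1_A\varphi$.

**Proof.** Draw $m_0=s^{902}/\varepsilon_0$ pairs, and store each one with probability $\psi(x)\psi(y)$. By (4) and the Chernoff bound, at most $s^{903}$ are stored, except with probability $2^{-s-1}$.

Let $|Y(x,y)|\le1$. The sum of $Y$ over the stored pairs, divided by $m_0$, is an average of independent variables of absolute value at most 1. They have mean $\mathrm E[\psi(x)\psi(y)Y]$ and second moment at most $2\varepsilon_0$. By Bernstein's inequality, the average is within $s^{-450}\varepsilon_0$ of its mean except with probability $2e^{-s^2/6}$. We use only $2^{O(n)}$ functions $Y$, so all these averages are accurate except with probability $2^{-s-1}$.

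For (a), observe that
$$Z\,\mathrm E_\mu[u]=\mathrm E\big[\psi(x)\psi(y)\cdot(1-\psi(x))u(x)\big].$$
We estimate this for the desired $u$ and for $u=1$, and divide. Since $Z\ge s^{-150}\varepsilon_0$, the error is below $\gamma$.

For (b), the density of a $\rho$-pair gives
$$\mathrm E\Big[G(x)G(y)\prod_{i\in I}\frac{\rho x_iy_i}{1+\rho x_iy_i}\Big]
=4^{-n}\sum_{x,y}G(x)G(y)\prod_{i\in I}\rho x_iy_i\prod_{i\notin I}(1+\rho x_iy_i)=W_G(I).$$
The product on the left has absolute value at most $(1-\rho)^{-r}\le(8C)^r\le s^2$. Since $|G|\le\psi$, the left side equals $s^2\,\mathrm E[\psi(x)\psi(y)Y]$ for an efficiently computable $Y$ with $|Y|\le1$. The error is at most $s^{-448}\varepsilon_0\le\lambda\varepsilon_0/4$. □

From now on we assume that the table is accurate.

## 5.2 Finding Correlated Parities

The table gives access to $W_G(I)$ only for $|I|\le r$, while the parities that we need may have size $D$. We assemble them from pieces.

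**Lemma 6.** Let $u=1$ or $u=f1_A$. From the table one can enumerate, in time $s^{O(\sqrt C\log C)}$ and space $s^{O(1)}$, a list $\mathcal L(u)$ that contains every $S$ with $|S|\le D$ and $|\mathrm E_\mu[u\chi_S]|\ge\gamma$.

**Proof.** Put $F=u\varphi$. For $G\in\{F,\psi\}$, call $I$ *heavy* for $G$ if $|I|\le r$ and $W_G(I)\ge\lambda\varepsilon_0$.

We first show that the heavy sets can be found quickly. Let $\alpha=p/C$. Then $\alpha^{-r}=(8C^2)^r\le s^3$ and $1+\alpha\le\rho^{-1/C}$. So the number of subsets of a set $R$ that have size at most $r$ is at most
$$\alpha^{-r}(1+\alpha)^{|R|}\le s^3\rho^{-|R|/C}.$$
By Hölder's inequality, (5) and $\sum_R\hat G(R)^2\le1$,
$$\sum_{|I|\le r}W_G(I)\le s^3\sum_R\rho^{(1-1/C)|R|}\hat G(R)^2\le s^3(2\varepsilon_0)^{1-1/C}\le2s^4\varepsilon_0. \tag{6}$$

Search upward from the empty set, adding one index at a time up to size $r$. Retain and extend a set only if its estimate is at least $\frac34\lambda\varepsilon_0$. Subsets of heavy sets are heavy, so every heavy set is retained. Every retained set has $W_G(I)\ge\frac12\lambda\varepsilon_0$, so by (6) at most $4s^4/\lambda$ sets are retained.

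Run this search for $F$ and for $\psi$. Let $\mathcal L(u)$ consist of all unions of at most $2\lceil D/r\rceil$ retained sets. The time and space bounds follow.

Now let $S$ be as in the statement. Since $S$ splits into at most $\lceil D/r\rceil$ sets of size at most $r$, it suffices to show that every $I\subseteq S$ with $|I|\le r$ is a union of two heavy sets. We have
$$\Big|\sum_R\rho^{|R|}\hat F(R\triangle S)\hat\psi(R)\Big|=|\langle F\chi_S,\mathrm N_\rho\psi\rangle|=Z\,|\mathrm E_\mu[u\chi_S]|\ge s^{-220}\varepsilon_0.$$
Group the summands by $I_2=R\cap I$. There are at most $2^r\le s$ groups, so some group contributes at least $s^{-221}\varepsilon_0$ in absolute value. Within this group $R\supseteq I_2$ and $R\triangle S\supseteq I_1$, where $I_1=I\setminus I_2$.

Since $|R|\ge|R\triangle S|-|S|$, and $\rho^{-|S|/2}\le(1-p)^{-w}\le s$ by (2), we have
$$\rho^{|R|}\le s\,\rho^{|R\triangle S|/2}\rho^{|R|/2}.$$
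The Cauchy–Schwarz inequality now gives
$$s^{-221}\varepsilon_0\le s\sqrt{W_F(I_1)\,W_\psi(I_2)}.$$
By (5), both factors under the root are at most $2\varepsilon_0$. Hence both are at least $\frac12s^{-444}\varepsilon_0\ge\lambda\varepsilon_0$. So $I_1$ is heavy for $F$ and $I_2$ is heavy for $\psi$. □

## 5.3 The Algorithm and Its Complexity

A useful term $T$ of $f$ may be much longer than $D$. The algorithm in Figure 2 handles it in three steps. Conditioning on a short subterm $B$ makes most literals of $T$ biased. A few examples then select a term $A$ that includes those literals. A parity accounts for the remaining ones.

> **WL$(\psi)$:**
>
> 1. Build the table of Lemma 5.
> 2. From fresh pairs, draw $2s$ *pools*, each consisting of $2sk$ independent points from $\mu$.
> 3. For every term $B$ with $|B|\le D$ whose set of variables is in $\mathcal L(1)$:
>    - (a) Let $U$ be the set of literals whose estimated probability of being false, under $\mu$ conditioned on $B$, is at most $\frac3{16}$. Skip $B$ if these estimates are undefined.
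>    - (b) For every choice of $k$ points from one pool, let $A$ consist of the literals of $U$ that are true at all $k$ points. Take as candidates the functions $\pm1_A\chi_S$ for $S\in\mathcal L(f1_A)$.
> 4. Among all candidates and the constant $-1$, return a function $b$ with the largest estimate of $\mathrm E_\mu[fb]$.

*Figure 2: The WL Algorithm*

To sample from $\mu$, draw a pair and accept $x$ with probability $\varphi(x)\psi(y)$. Each pair is accepted with probability $Z$. By (4) and the Chernoff bound, $s^{155}/\varepsilon_0$ pairs fill the pools except with probability $2^{-s}$.

Step 3 considers at most $2^D|\mathcal L(1)|=s^{O(\sqrt C\log C)}$ terms $B$. Each pool offers $\binom{2sk}{k}\le(2es)^k\le s^{C/2}$ choices. So Steps 3 and 4 take time
$$s^{C/2+O(\sqrt C\log C)}\le s^{C+O(1)}=s^{O(1)}/\varepsilon_0.$$
The candidates are generated one at a time and only the best one is stored, so the space is $s^{O(1)}$.

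## 5.4 Correctness of WL

It suffices to show that some function considered in Step 4 has $\mathrm E_\mu[fb]\ge s^{-69}$. The returned function then has correlation at least $s^{-69}-2\gamma\ge\gamma$.

If $\mu(f=1)\le\frac14$, the constant $-1$ will do. Otherwise some term $T$ of $f$ has $\mu(T)\ge1/s$. By (4),
$$\mu(x)\le\frac{2^{-n}}{Z}\le s^{2C}2^{-n}\qquad\text{for all }x. \tag{7}$$
Thus $1/s\le s^{2C}2^{-|T|}$, and so $|T|\le3C\log s$.

**Choosing $B$.** Let $v(x)$ be the number of literals of $T$ that are false at $x$. Let $B$ contain each literal of $T$ independently with probability $q=1/\sqrt C$. We make three observations.

1. We have $\mathrm E_B[\chi_B(x)]=(1-2q)^{v(x)}\ge1_T(x)$. So $\mathrm E_\mu[\chi_B]$ has mean at least $1/s$. As it is at most 1, it is at least $\frac1{2s}$ with probability at least $\frac1{2s}$.
2. We have $\mathrm E_B\big[2^{|B|}\big]\le e^{q|T|}\le s^{5\sqrt C}$. So $|B|>d$ with probability at most $s^{-2}$.
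3. A point with $v(x)>d$ satisfies $B$ with probability at most $e^{-qd}\le s^{-7}$. So $\mu(B\text{ and }v>d)>s^{-5}$ with probability at most $s^{-2}$.

Since $\frac1{2s}>2s^{-2}$, there is a term $B\subseteq T$ with
$$\mathrm E_\mu[\chi_B]\ge\tfrac1{2s},\qquad |B|\le d,\qquad \mu(B\text{ and }v>d)\le s^{-5}.$$
By Lemma 6, Step 3 considers this $B$. Fix it, together with its set $U$.

**The set $U$.** Let $\mu_B$ be $\mu$ conditioned on $B$. Since $\mu(B)\ge\mu(T)\ge1/s$, Lemma 5(a) estimates the probability of each literal under $\mu_B$ to within $\frac1{16}$. So $U$ contains every literal that is false with probability at most $\frac18$, and only literals that are false with probability at most $\frac14$.

We have $\mathrm E_{\mu_B}[v]\le d+ns^{-4}\le d+1$. Each literal of $T\setminus U$ contributes more than $\frac18$ to this mean. Therefore
$$|T\setminus U|\le8(d+1)\le D. \tag{8}$$

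By (7), every point has $\mu_B$-probability at most $s^{3C}2^{-n}$, so the entropy of $\mu_B$ is at least $n-3C\log s$. The literals of $U$ are on distinct variables, each of entropy at most $\frac{13}{16}$. By subadditivity, the entropy of $\mu_B$ is at most $n-\frac3{16}|U|$. Hence
$$|U|\le16C\log s. \tag{9}$$

**Choosing $A$.** View a pool as the beginning of an infinite sequence of independent points from $\mu$. This sequence is independent of $U$. Take its first $k$ points that satisfy $T$, and let $A$ consist of the literals of $U$ that are true at all of them. Then $A\supseteq T\cap U$.

These $k$ points satisfy a fixed $A'\subseteq U$ with $\mu(A'\mid T)<s^{-68}$ with probability less than $s^{-68k}\le s^{-17C}$. By (9) and a union bound, $\mu(A\mid T)\ge s^{-68}$ except with probability $s^{-C}$.

The expected number of points of the pool that satisfy $T$ is at least $2k$. So the pool contains the $k$ points with probability at least $\frac12$. Each pool therefore yields, with probability at least $\frac13$, a term $A$ such that
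$$A\supseteq T\cap U,\qquad \mathrm E_\mu[1_A1_T]\ge s^{-69}.$$
All $2s$ pools fail with probability at most $(2/3)^{2s}\le2^{-s}$.

**Choosing $S$.** For such an $A$ we have $1_A1_T=1_A1_{T\setminus U}$. Since $f=1$ wherever $T$ is true,
$$\mathrm E_\mu[f1_A1_{T\setminus U}]\ge s^{-69}.$$
By (1), some $B'\subseteq T\setminus U$ has $\mathrm E_\mu[f1_A\chi_{B'}]\ge s^{-69}$. Let $S$ be its set of variables, so that $\chi_{B'}=\pm\chi_S$. By (8) and Lemma 6, $S\in\mathcal L(f1_A)$. Hence $1_A\chi_{B'}$ is a candidate.

The table, the sampling and the choice of $A$ each fail with probability at most $2^{-s}$. This proves Lemma 2, and completes the proofs of Theorems 1 and 2. □

# 6 URWOnline Limitations

Phase 1 of PAIR-L works for every small DNF. Only the correction needs the second condition of Definition 1. We now give evidence that some such condition is necessary.

The assumption is that $k$-juntas on $n=\lceil k^{3/2}\rceil$ variables cannot be predicted from uniform examples in time $k^{o(k)}$. This is the conjectured $n^{\Omega(k)}$ hardness of juntas, taken at a larger value of $k$ than the usual $k=O(\log n)$. It holds for statistical query algorithms, because the class contains $\binom nk=k^{\Omega(k)}$ parities [BFJKMR94]. The reduction itself is unconditional.

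**Theorem 3.** Suppose that a URWOnline learner, on every DNF with $n$ variables and at most $m$ terms, with probability at least $0.99$ makes at most $q(n,m)$ mistakes and takes time at most $q(n,m)$ per trial. Let $k$ be sufficiently large, let $n=\lceil k^{3/2}\rceil$, and let $Q\ge\max(2^k,q(n,4^k))$ be an integer. Then there is an algorithm that, given $Q$, uniform examples of a $k$-junta $g$ on $n$ variables, and a uniform point $u$, outputs $g(u)$ in time $Q^{O(1)}$ with probability at least $0.9$.

In particular, a polynomial $q$ gives time $2^{O(k)}$, and $q=(nm)^{o(\log\log m)}$ gives time $k^{o(k)}$.

**Proof.** If $Q\ge k^k$, exhaustive search over the relevant variables takes time $Q^{O(1)}$. So assume $Q<k^k$, and put $L=\lceil2\log Q\rceil$. Then $2k\le L\le2k\log k+1$. We identify $X_n$ with $\mathbb F_2^n$.

*The code.* Let $\Lambda$ be an $L\times n$ matrix whose entries are independently 1 with probability $\alpha=k/(2n)$. For a vector $z$ of weight $j$,
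$$\Pr(\Lambda z=0)=\Big(\frac{1+(1-2\alpha)^j}2\Big)^L\le
\begin{cases}e^{-0.4\alpha jL}& \text{if }1\le j\le1/\alpha,\\ 0.57^L\le Q^{-1.6}&\text{if }j>1/\alpha.\end{cases} \tag{10}$$
Call $\Lambda$ *good* if every row has weight at most $k$, and no nonzero vector of its kernel has weight at most $1/\alpha$. Since $\alpha L\ge\sqrt k/2$, the probability that $\Lambda$ is not good is at most
$$Le^{-k/6}+\sum_{j\ge1}\big(ne^{-0.2\sqrt k}\big)^j=o(1).$$

Let $V=\{x:\Lambda x=\Lambda u\}$. Define $f$ to equal $g$ on $V$ and to be true elsewhere. Then $f$ is the disjunction of $g$ and the violations of the $L$ checks. For good $\Lambda$ it has a DNF with at most $(L+1)2^k\le4^k$ terms.

Given $\Lambda$ and $V$, the point $u$ is uniform in $V$. By rejection we obtain further independent uniform points of $V$, with their labels, at an expected cost of at most $2^L$ examples each.

*The walk.* Consider the process that at each step picks a uniform coordinate and assigns it a uniform value. Deleting the steps that do not move, and inserting independent pauses, turns it into the URWOnline walk.

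A *cycle* starts at a point of $V$. It runs until the time $\tau$ at which every coordinate has been picked, and ends at the first time $t\ge\tau$ at which it is in $V$. We have $\mathrm E[\tau]\le n^2$. Whenever all coordinates have been picked afresh the position is uniform, so a cycle has expected length at most $n^22^L$.

We can generate a cycle that ends at a supplied independent uniform point $c\in V$. First generate any cycle, and let $c'$ be its endpoint. Put $z=c+c'$, and add $z_i$ to every value assigned to coordinate $i$. The vector $z$ is uniform in $\ker\Lambda$ and independent of the original cycle. For fixed $z$ this change preserves the law of the process. From time $\tau$ on it translates the path by $z$, which does not affect membership in $V$. So the new cycle has the correct law and ends at $c$.

Call a cycle *bad* if it ends where it started, or if by time $\tau$ it visits a point of $V$ other than its start. The displacements up to time $\tau$ have a law that does not depend on $\Lambda$ or on the start. Also $|V|\ge2^{n-L}$. By (10), the probability that $\Lambda$ is good and one of the first $100Q$ cycles is bad is at most
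$$100Q\big(n^2Q^{-1.6}+2^{L-n}\big)=o(1).$$
In a cycle that is not bad, every point before the last one is either the starting point or outside $V$.

*The prediction.* Choose $j$ uniformly from $\{1,\dots,100Q\}$. Draw labeled points $c_0,\dots,c_{j-1}$ of $V$, and put $c_j=u$. Join them by cycles as above, and run the learner on the resulting walk. If no cycle is bad, we know every label before the last trial. Output the learner's prediction at the last trial.

Given $\Lambda$ and $V$, the points $c_0,\dots,c_j$ are independent and uniform in $V$. So the simulated walk is distributed as the first $j$ cycles of a genuine walk of $100Q$ cycles that is independent of $j$. With probability at least $0.99-o(1)$, the matrix is good, none of these cycles is bad, and the learner obeys its bounds on that walk. It then errs at no more than $Q$ of the $100Q$ endpoints, so it errs at the $j$-th with probability at most $0.01$.

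The expected numbers of examples and trials are $Q^{O(1)}$. Stopping the simulation after a suitable time $Q^{O(1)}$ loses at most another $0.01$. The success probability is thus at least $0.97-o(1)$. □

# 7 Open Questions

Our learner collects pairs and computes during the long stretches between mistakes. Can decision trees be learned by an algorithm that changes its state only within polynomially many trials of a mistake?

Monotone DNF is exactly learnable with queries, and neither Theorem 1 nor Theorem 3 covers it. Is it URWOnline learnable?

Finally, it would be desirable to base the negative result on the hardness of $O(\log n)$-juntas, or on a standard cryptographic assumption.
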